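# Skill Selection on the Whole Bicriteria Frontier with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent that loads skill documents must weigh the capabilities they supply against the tokens they occupy. Chen et al. model this choice as maximizing a monotone submodular benefit minus a linear token penalty under a hard budget. For a library of $L$ skills, they prove a bicriteria $(1-1/e,1)$ guarantee using $O(L^4)$ value queries. We improve both the guarantee and the query count. Our deterministic algorithm makes $O(L^2)$ queries and returns one feasible set that is a $(1-e^{-t},t)$ approximation to every feasible set $T$, for every $t$ from $0$ up to the ratio of the budget to the length of $T$. There is no additive error and no budget violation. The coefficients are optimal at every $t$, and we show that the guarantee requires $\Omega(L^2)$ queries, even with randomization. The result extends to all concave nondecreasing context penalties.

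## 1 Introduction

Skill documents give an agent capabilities that its model lacks, but they compete for a limited context window. Chen et al. [1] describe this trade-off by a monotone submodular benefit $G$, token lengths $\ell$, a per-token penalty $\kappa$ and a budget $B$:

$$\max_{S:\ \ell(S)\le B}\ F(S):=G(S)-\kappa\ell(S).\tag{1}$$

Their algorithm, Best Prefix Selection (BPS), grows a greedy chain from every seed of at most two skills. It achieves $F(S)\ge(1-1/e)G(T)-\kappa\ell(T)$ for every feasible $T$.

This theorem leaves room in three places. Its bound is vacuous once the penalty of $T$ exceeds about 63% of its benefit. It does not improve when $T$ uses only part of the budget. It also costs $O(L^4)$ queries, whereas Jiang et al. [2] have since obtained the ratio $1-1/e$ with $O(L^2)$ queries when $\kappa=0$.

We address all three with Frontier Prefix Selection (FPS, Algorithm 1). Our contributions are the following.

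- **The Whole Frontier.** FPS attains $(1-e^{-t})G(T)-t\kappa\ell(T)$ for all feasible $T$ and all $0\le t\le B/\ell(T)$ at once (Theorem 1). The theorem of [1] is the point $t=1$. The upper bound of [2] is the point $t=1$ with $\kappa=0$.
- **Optimal Query Complexity.** FPS is deterministic and makes $O(L^2)$ queries. Every algorithm with the same guarantee needs $\Omega(L^2)$ (Theorem 2).
- **Nonlinear Penalties.** Chen et al. ask which nonlinear penalties admit a guarantee. FPS handles every concave nondecreasing penalty (Corollary 1). At a higher polynomial cost, every nondecreasing penalty can be handled for $t\ge1$ (Proposition 1).

## 2 Related Work

**Regularized submodular maximization.** Distorted greedy gives $(1-1/e,1)$ under a cardinality constraint [3]. Feldman [4] obtains the curve $(1-e^{-t},t)$ for $t\le1$ by a fractional method, up to a small error. Without a budget, Jin et al. [5] attain the best point of this curve greedily, and Bodek and Feldman [6] prove the curve optimal. For integral solutions to (1), the strongest guarantee we know of is that of [1].

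**Submodular maximization under a knapsack constraint.** For $\kappa=0$, the exact ratio $1-1/e$ was obtained with $O(L^5)$ queries [7], then $O(L^4)$ [8, 9], and recently $O(L^2)$ [2]. The last paper also proves a deterministic lower bound of $\Omega(L^{4/3})$. Ene and Nguyen [10] obtain $1-1/e-\epsilon$ in nearly linear time. Feldman and Kuhnle [11] study how the ratio improves when the constraint may be violated.

## 3 Model and Optimization Problem

The benefit $G:2^{[L]}\to\mathbb R_{\ge0}$ is nondecreasing and submodular, with $G(\varnothing)=0$, and is accessed through value queries. Lengths $\ell_i$ are positive and $\kappa\ge0$. A set is *feasible* if $\ell(S)=\sum_{i\in S}\ell_i\le B$. We write $G(X\mid S)=G(X\cup S)-G(S)$ and omit braces around singletons. Our benchmark is

$$\Pi_t(T):=(1-e^{-t})\,G(T)-t\,\kappa\,\ell(T).$$

A *chain* is a sequence $S_0\subset S_1\subset\cdots$ that adds one skill at a time. Its members are its *prefixes*. Its *trajectory* $V$ interpolates the points $(\ell(S_j),G(S_j))$ linearly and is constant after the last one. The *density chain* from $S_0$ repeatedly adds, among the skills that fit in the budget, one maximizing the density $G(i\mid S)/\ell_i$.

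## 4 Skill Selection with Optimal Guarantees

The density chain dominates the curve $(1-e^{-t})G(T)$ until skills of $T$ stop fitting. The difficulty is to recover what is lost after that point without enumerating pairs. If $T$ contains a valuable skill, guessing it creates a constant margin, and a coarse linear-query routine can finish. Otherwise the loss is small, and we recover it by testing many guesses within one greedy run.

The algorithm uses two small absolute constants, $\varepsilon$ and $\eta\ll\varepsilon$, with $1/\eta$ an integer.

**Algorithm 1: Frontier Prefix Selection (FPS)**

1. Compute the density chain from $\varnothing$, with trajectory $V$. Put its prefixes and all feasible singletons in a pool $\mathcal P$.
2. Let $u_0=\min\{u:V(u)\ge0.9\,V(2B/3)\}$. Let $Y$ be the longest prefix with $\ell(Y)\le\max\{0,B-2u_0\}$.
3. Add to $\mathcal P$ the sets in $\mathrm{Core}(G,B)$, and the sets $Y\cup X$ for $X\in\mathrm{Core}(G(\cdot\mid Y),B-\ell(Y))$.
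4. Return a set $S_{\rm FPS}\in\mathcal P$ maximizing $F$.

**Algorithm 2: $\mathrm{Core}(G,B)$**

1. Discard skills longer than $B$. Compute the density chain from $\varnothing$ *with no budget*, with trajectory $\bar V$. Let $A$ be the largest benefit of a singleton or a feasible prefix. Record $\varnothing$ and a set attaining $A$. If $A=0$, go to Line 4.
2. For each skill $a$ and each $b\in\{0,\eta B,2\eta B,\dots,B\}$, let $S_0=\mathrm{Sweep}(\{a\},\ell_a+b,1/\eta)$. Record $S_0\cup X$ for every $X\in\mathrm{Complete}(S_0)$.
3. Let $p_0=\varepsilon^5B$. Take the scales $q=p_0(1+\varepsilon)^{-j}$, $j=0,1,\dots$, in decreasing order, ending with the first $q\le B/(24L)$. At each scale:
   - Run $\mathrm{Sweep}(\varnothing,B,\lceil B/(\varepsilon q)\rceil)$ with bonuses on the skills of length at most $p_0$, and record every prefix.
   - Repeat until a sweep tries fewer than $N_q=\lceil\varepsilon^3B/q\rceil$ skills.
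4. Return the feasible recorded sets.

The routine $\mathrm{Sweep}(S,b,n)$ makes one pass over the skills for each threshold $\theta_0,(1-1/n)\theta_0,(1-2/n)\theta_0,\dots,0$, where $\theta_0=100A/B$. It adds $i\notin S$ whenever $\ell(S)+\ell_i\le b$ and the *score* $(G(i\mid S)+\pi_i)/\ell_i$ is at least the threshold. In Line 2 the bonus $\pi_i$ is zero. In Line 3 it is the sum of two terms.

- The *square bonus* is $c\ell_i^2$, where $c=10^{-5}A/B^2$. It applies while $\ell(S)<B/12$.
- The *trial bonus* is $Kq^2$, where $K=A/(\varepsilon B)^2$. A skill added with this bonus is *tried*, and stays tried for the rest of the call to Core. The bonus applies to untried skills of length at least $q$, while $\ell(S)<\varepsilon B$ and the current sweep has tried fewer than $N_q$ skills.

The routine Complete returns $O(1)$ sets using $O(L)$ queries. It is defined in Appendix A.6. The following theorem is proved in Appendix A.

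**Theorem 1 (Bicriteria $(1-e^{-t},t)$ guarantee for all $t$).** *For sufficiently small absolute constants $\varepsilon$ and $\eta$, FPS makes $O(L^2)$ value queries and returns a feasible set satisfying*

$$F(S_{\rm FPS})\ \ge\ (1-e^{-t})\,G(T)-t\,\kappa\,\ell(T)\tag{2}$$

*for every feasible $T$ and every $t\ge0$ with $t\,\ell(T)\le B$.*

Write $H=G(T)$ and $C=\kappa\ell(T)$. If $0<C<H$, the best choice is $t=\min\{\ln(H/C),B/\ell(T)\}$. When the first term is the minimum, (2) gives $H-C-C\ln(H/C)$, the optimal bound for the problem *without* a budget [5]. The bound is positive whenever $F(T)$ is. When $\kappa=0$ and $T$ fills half the budget, it gives $0.864H$ in place of $0.632H$.

**Tightness.** Fix $t\ge0$ and $\epsilon>0$. For a nonnegative monotone submodular benefit minus a nonnegative modular cost, with no constraint, no polynomial-time value-oracle algorithm guarantees the coefficients $(1-e^{-t}+\epsilon,t)$ [6, Theorem 1.1]. Problem (1) with a large budget contains that problem, after taking all free items and normalizing $G$. So no point of (2) can be improved by a constant. The query count is also optimal.

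**Theorem 2 (Query lower bound).** *Any randomized algorithm that, on every instance, returns a feasible set satisfying (2) with probability at least $1/2$ makes at least $\frac12\binom L2-1$ queries in the worst case.*

**Nonlinear penalties.** The pool $\mathcal P$ does not depend on $\kappa$, which gives the following extension.

**Corollary 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. For every $T$ and $t$ as in Theorem 1, the set $S\in\mathcal P$ maximizing $G(S)-\psi(\ell(S))$ satisfies*

$$G(S)-\psi(\ell(S))\ge(1-e^{-t})G(T)-\psi(t\,\ell(T)).\tag{3}$$

If more queries are acceptable, simpler algorithms suffice.

**Proposition 1.** *BPS, which returns the best prefix of the density chains from all feasible seeds of size at most two, also satisfies (2). Suppose each chain is rerun under every cap $p\in\{\ell_1,\dots,\ell_L\}$ on the length of added skills, for $O(L^5)$ queries in total. Then the best prefix satisfies (3) for every nondecreasing $\psi$, feasible nonempty $T$ and $1\le t\le B/\ell(T)$.*

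These three statements are proved in Appendix B.

**Comparison to prior work.** We build on several known ideas. Interpolation between prefixes comes from [1], and threshold passes from [12]. The case split on the largest singleton value and the design of Line 3 come from Jiang et al. [2]. They give long items a temporary bonus and charge repeated runs to the items selected, and our square bonus is an additive form of their modified density. Complete combines the value guessing of [10, 12] with the table of Streeter, Golovin and Krause [13].

The new steps are the reduction from arbitrary $t$ to a bounded range, the analysis of Line 3 along the trajectory for general $t$, and the fixed-point choice of a single seed for $t\ge1$. We also precompute length scales once, so that each call to Complete takes linearly many queries. The proof of Theorem 1 uses no outside result.

**Time Complexity.** The three density chains take $O(L^2)$ queries. Line 2 of Core has $O(L)$ iterations of $O(L)$ queries each.

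A sweep in Line 3 takes $O(LB/q)=O(LN_q)$ queries. Every sweep except the last at its scale tries $N_q$ new skills, so these sweeps cost $O(L^2)$ together. The costs of the last sweeps are bounded by a geometric series whose largest term is $O(L^2)$.

Prefix values are already known, and $\mathcal P$ contains only $O(L)$ other sets. This proves the query bound in Theorem 1.

## 5 Conclusion

Under a hard token budget, one deterministic algorithm attains the entire optimal trade-off between benefit and penalty, and the query complexity of doing so is $\Theta(L^2)$. Appendix C lists what remains open.

## Appendix A: Proof of Theorem 1

Put $\delta=\varepsilon^6$. We fix $\varepsilon$ first and then take $\eta$ small in terms of $\varepsilon$. In estimates of benefit and length, $O(\cdot)$ and $\Omega(\cdot)$ hide constants independent of $\varepsilon$ and $\eta$. In counts of queries and sets, the constants may depend on them.

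**Proof sketch.** Fix the best pair $(T,t)$.

1. If the density chain misses the benchmark, we reduce to the case $B\le6\ell(T)$.
2. If every skill of $T$ has small benefit, some sweep in Line 3 of Core gains more from its bonuses than it loses at the end of the budget.
3. Otherwise one seed gives a constant margin, which pays for the error of Complete.

### A.1 Trajectories and sweeps

**Lemma 1.**

*(i) For any chain and any $u\ge\ell(S_0)$, some prefix has $F\ge V(u)-\kappa u$.*

*(ii) Let $Q$ consist of skills of length at most $p$, let $D\ge\ell(Q)$ be positive, and put $h=G(S_0\cup Q)$. For the density chain from $S_0$, the function $e^{u/D}(h-V(u))$ is nonincreasing on $[\ell(S_0),B-p]$.*

*(iii) Suppose that at some prefix of a sweep, an unselected skill available to the sweep fits and has score $\sigma$. Then the sweep adds another skill, and the next one has score at least $\min\{\theta_0,\sigma\}-\theta_0/n$.*

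*Proof.* (i) On a segment, $V(u)-\kappa u$ is a convex combination of the values of $F$ at its endpoints. Beyond the last prefix, use that prefix.

(ii) Let $S$ be the last prefix with $\ell(S)\le u<B-p$. Every skill of $Q\setminus S$ fits. If the chain continues, submodularity gives $V'(u)\ge(h-G(S))/D\ge(h-V(u))/D$. If it has ended, then $Q\subseteq S$ and $V'(u)=0\ge(h-V(u))/D$.

(iii) The last threshold is zero, so the sweep cannot end while a skill fits. A skill added in the first pass has score at least $\theta_0$. Otherwise the given skill was rejected in the preceding pass. It fitted then, and its score was at least $\sigma$, because marginals and bonuses never increase during a sweep. So the preceding threshold exceeded $\sigma$. ∎

In Core, $\bar V$ is concave. Let $Y'$ be the longest feasible prefix of its chain. Then $\bar V(B)\le G(Y')+\max_iG(i)\le2A$. Every density over $Y'$ is at most the right derivative of $\bar V$ at $B$, which is at most $\bar V(B)/B$. Hence, as in [2],

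$$G(P)\le G(Y')+\bar V(B)\le3A\qquad\text{for every feasible }P.\tag{4}$$

### A.2 The guarantee of Core

Lemmas 2 and 3 assume the normalization

$$G(T)=\ell(T)=1,\qquad1\le B\le6,\qquad\tfrac13\le A\le7,\qquad t\le B.\tag{5}$$

It implies $5\le\theta_0\le700$. Lemmas 2–4 are proved in Appendices A.4–A.6.

**Lemma 2 (No valuable skill).** *Assume (5), $t\ge1-3\delta$, and $G(o)\le\delta$ for all $o\in T$. Then the trajectory of some sweep in Line 3 satisfies $V(t)\ge1-e^{-t}$.*

**Lemma 3 (One seed).** *Assume (5), $t\ge1$, and $G(o)>\delta$ for some $o\in T$. Then some set $S_0$ in Line 2, with seed $a\in T$, satisfies*

$$\ell(S_0)\le\ell_a+t-1,\qquad G(S_0)\ge1-e^{1-t-\gamma},$$

*where $\gamma\in(0,1)$ depends only on $\delta$.*

**Lemma 4 (Completion).** *For every feasible $P$ and $\lambda\in[0,1]$, there is a distribution over sets $X\in\mathrm{Complete}(S_0)$ such that $\ell(X)\le\ell(P)$ always, and*

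$$\mathbb E\,\ell(X)\le\lambda\ell(P),\qquad\mathbb E\,G(X\mid S_0)\ge(1-e^{-\lambda})G(P\mid S_0)-O(\eta A).$$

**Lemma 5 (Core).** *Let $\ell(T)\le B\le6\ell(T)$ and $t\ell(T)\le B$. Core returns a set with $F\ge\Pi_t(T)$ in each of these cases:*

*(a) $t\ge1$;*

*(b) $t\ge1-3\delta$, and $G(o)\le\delta G(T)$ for all $o\in T$;*

*(c) $1/3\le t<1$, and some $a\in T$ has $G(a)>\delta G(T)$ and $\Pi_t(\{a\})\ge0$.*

*Proof.* If $\Pi_t(T)\le0$, take $\varnothing$. Otherwise $\kappa\ell(T)\le G(T)$, so $\kappa B\le6G(T)$. If $A>7G(T)$, the set attaining $A$ has $F\ge G(T)$. Core is invariant under scaling benefits and lengths, so by (4) we may assume (5).

Case (b) follows from Lemmas 2 and 1(i). So does case (a) when all singleton values in $T$ are at most $\delta$.

In the rest of case (a), take $S_0$ from Lemma 3. Apply Lemma 4 with $P=T\setminus a$ and $\lambda=1$. Since $G(P\mid S_0)\ge1-G(S_0)$, some recorded set has length at most $t$ and benefit at least

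$$1-e^{-1}(1-G(S_0))-O(\eta)\ge1-e^{-t-\gamma}-O(\eta)\ge1-e^{-t}.$$

In case (c), take $b=0$, so that $S_0=\{a\}$. Apply Lemma 4 with $P=T\setminus a$ and $\lambda=t$. Every outcome is feasible, and

$$\mathbb E\,F(S_0\cup X)\ge\Pi_t(T)+e^{-t}G(a)-(1-t)\kappa\ell_a-O(\eta).$$

By hypothesis $\kappa\ell_a\le G(a)(1-e^{-t})/t$. The two middle terms therefore total at least $G(a)(e^{-t}-1+t)/t\ge\delta t/3\ge\delta/9$, which exceeds the error. ∎

### A.3 Reduction to Core

Let $(T,t)$ maximize the right side of (2). We may assume the maximum is positive. Put $H=G(T)$ and $d=\ell(T)$, and let $o^\star$ be a longest skill of $T$, with length $p\le d$.

Let $V$ be the trajectory in Line 1 of FPS. By Lemma 1(i), we may assume

$$V(td)<(1-e^{-t})H.\tag{6}$$

Lemma 1(ii), with $Q=T$ and $D=d$, then forces $td>B-p\ge B-d$.

**Case 1: $t<1$.** Here $B<2d$ and $p>(1-t)d$. Since $t$ is an interior maximizer, $\kappa d=He^{-t}$. Removing a skill from $T$ cannot increase $\Pi_t$, so submodularity gives $\Pi_t(\{o\})\ge0$ for all $o\in T$. In particular,

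$$G(o^\star)\ge\frac t{1-e^{-t}}\,\kappa p\ge(1+t/2)\,\kappa p.$$

If $t\le1/3$, a singleton suffices:

$$F(\{o^\star\})\ge\kappa d\,t(1-t)/2\ge\kappa d\,t^2\ge\kappa d(e^t-1-t)=\Pi_t(T).$$

If $t>1/3$ and some skill of $T$ has benefit above $\delta H$, apply Lemma 5(c). Otherwise $\delta H\ge\kappa p\ge(1-t)H/e$, and Lemma 5(b) applies.

**Case 2: $t\ge1$ and $B\le6d$.** Apply Lemma 5(a).

**Case 3: $B>6d$.** We first show that $u_0$ estimates $d$. Since $4d<2B/3<B-d<td$, Lemma 1(ii) and (6) give

$$(1-e^{-4})H\le V(2B/3)<H.$$

Hence $u_0\le d\ln10$ and $H-V(u_0)\le e^{-2}H$. If $u_0\le d$, Lemma 1(ii) would give

$$H-V(B-d)\le e^{-2}He^{-(B-2d)/d}\le He^{-t},$$

contradicting (6). Thus $d<u_0\le d\ln10$.

The chain continues after $Y$, with slope at least $(H-G(Y))/d$. The next skill is shorter than $d$. Otherwise $V$ would reach $H$ by length $\ell(Y)+d<td$, again contradicting (6). So $B'=B-\ell(Y)$ lies in $[2u_0,2u_0+d)\subset(2d,6d)$, and $t'=t-\ell(Y)/d$ lies in $(1,B'/d]$.

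Apply Lemma 5(a) to $G(\cdot\mid Y)$, $B'$, $T$ and $t'$. Since $G(T\mid Y)\ge H-G(Y)$, it yields a set $X$ with

$$F(Y\cup X)\ge H-e^{-t'}(H-G(Y))-t\kappa d.$$

Lemma 1(ii) gives $H-G(Y)\le He^{-\ell(Y)/d}$, so this is at least $\Pi_t(T)$. Theorem 1 follows. ∎

### A.4 Proof of Lemma 2

Let $g^\star=e^{-t}\ge e^{-6}$. Suppose for contradiction that every sweep has gap $1-V(u)>g^\star$ on $[0,t]$.

Under (5), the coefficient $c$ is $\Omega(1)$ and at most $g^\star/8$, and $K$ is of order $\varepsilon^{-2}$. A sweep at scale $q'$ has three properties:

- consecutive thresholds differ by $O(\varepsilon q')$;
- $\pi_i/\ell_i\le cp_0+Kq'=O(\varepsilon^3)$ for every available skill;
- the trial bonuses of added skills total at most $N_{q'}Kq'^2=O(\varepsilon q')$.

Let $T'=\{o\in T:\ell_o\le p_0\}$. Each $o\in T\setminus T'$ satisfies $G(o)\le\delta\le\varepsilon\ell_o$.

*Step 1 (densities near the end).* Fix any sweep. Put $\rho(S)=\max_{o\in T'}G(o\mid S)/\ell_o$, and let $S^\circ$ be the last prefix of length at most $t-p_0$. For each prefix $S\subseteq S^\circ$, submodularity gives

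$$1-G(S)\le\rho(S)\,\ell(T')+\varepsilon\,(1-\ell(T')).\tag{7}$$

Since $\varepsilon<g^\star$, the set $T'$ is nonempty and $\rho(S)\ge1-G(S)$. We claim that

$$\rho(S^\circ)\le\tau:=(1+\varepsilon)g^\star.\tag{8}$$

Suppose not. All skills of $T'$ fit at these prefixes, and $\rho$ is nonincreasing. So Lemma 1(iii) gives $V'\ge\max\{1-V,\tau\}-O(\varepsilon^3)$ on $[0,t-p_0]$. Use the first term up to $u=t-\ln(1+\varepsilon)$ and the second afterwards. This gives

$$1-V(t-p_0)\le\tau\bigl(1-\ln(1+\varepsilon)\bigr)+O(\varepsilon^3)=g^\star(1-\varepsilon^2/2)+O(\varepsilon^3)<g^\star,$$

a contradiction. So (8) holds for every sweep. Together with (7), it gives $\ell(T')\ge1-O(\varepsilon)\ge3/4$.

*Step 2 (choice of sweep).* Let $q$ be the largest scale for which $Q=\{o\in T':\ell_o\ge q\}$ has length at least $1/4$. It exists because the last scale is at most $1/(4L)$. Put $q^+=(1+\varepsilon)q$ and $s=\sum_{o\in T'}\ell_o^2$. The skills of $T'$ longer than $q^+$ have total length at most $1/4$. Also

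$$s\ge q/4,\qquad|Q|\ge1/(16s),\tag{9}$$

where the second inequality is Cauchy–Schwarz.

If some sweep at a scale $q'\ge q$ tries a skill of $T$, choose that sweep. Otherwise choose the last sweep at scale $q$, and put $q'=q$.

*Step 3 (progress of the chosen sweep).* Consider a prefix $S$ with $\ell(S)<t-q^+$. Let $U$ be the set of skills in $T'\setminus S$ that fit, and define

$$g=1-G(S),\qquad z=\ell(T\cap S),\qquad m=\ell(\{o\in T':\ell_o>t-\ell(S)\})\le\tfrac14.$$

A skill of $T'\setminus S$ that does not fit is counted in $m$. If one exists, then $S\supseteq S^\circ$, so its density is at most $(1+\varepsilon)g$ by (8). Skills of $T\setminus T'$ have density at most $g$. From $g\le\sum_{o\in T\setminus S}G(o\mid S)$ we obtain

$$\sum_{o\in U}G(o\mid S)\ge g\,(\ell(U)+z-\varepsilon m).$$

Since $\ell(U)+z\ge\ell(T')-m\ge1/2$, the right side is positive and $U\ne\varnothing$.

We also have $(z-\varepsilon m)/\ell(U)\ge z-4\varepsilon m$. To see this, use $\ell(U)\le1$ when $z\ge\varepsilon m$, and $\ell(U)\ge1/4$ otherwise. By averaging, some skill of $U$ has score at least $g(1+\Gamma-4\varepsilon m)$, where

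$$\Gamma:=\min\Bigl\{1,\ z+\sum_{o\in U}\pi_o\Bigr\}.$$

This bound is below $\theta_0$. By Lemma 1(iii), the next skill $i$ satisfies

$$x:=\frac{G(i\mid S)}g\ge\ell_i\bigl(1+\Gamma-4\varepsilon m-O(\varepsilon q')\bigr)-\frac{\pi_i}g.$$

In particular $x\ge\ell_i/2$.

A step that ends by length $t-q^+$ lowers the logarithm of the gap by $-\ln(1-x)\ge x+\ell_i^2/8$. The second term pays for the square bonus, since $c/g\le1/8$. A step that crosses $t-q^+$ starts after $B/12$ and carries no bonus. A fraction $\alpha$ of it lowers the logarithm by at least $\alpha x$.

Regard $\Gamma$ and $m$ as constant on each segment. A skill $o$ is counted in $m$ only at lengths above $t-\ell_o$, so $\int_0^{t-q^+}m\le s$. Summing over the steps gives

$$-\ln\bigl(1-V(t-q^+)\bigr)\ge t-q^++\int_0^{t-q^+}\Gamma-4\varepsilon s-O(\varepsilon q').\tag{10}$$

*Step 4 (the gain).* We show that

$$\int_0^{t-q^+}\Gamma\ge(1-O(\varepsilon))\,q'+\Omega(s).\tag{11}$$

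Before length $B/12$, every skill of $T'$ is either selected or fits. It contributes $\ell_o\ge c\ell_o^2$ to $z$, or at least $c\ell_o^2$ to the bonus sum. Thus $\Gamma\ge cs$ on $[0,B/12)$.

Suppose the sweep tries some $a\in T$. Then $\ell_a\ge q'$, and $a$ is selected by length $\varepsilon B+p_0=O(\varepsilon)$. From then on $\Gamma\ge q'$. From then until length $B/12$, we have the stronger bound

$$\Gamma\ge\ell_a+c(s-\ell_a^2)\ge(1-\varepsilon)q'+cs.$$

Since $t-q^+\ge1-O(\varepsilon)$, this proves (11).

Otherwise $q'=q$, no skill of $T$ has been tried, and the sweep tries fewer than $N_q$ skills. Throughout $[0,\varepsilon B)$, every skill of $Q$ is therefore unselected and carries the trial bonus. By (9), $\Gamma\ge Kq^2/(16s)$ there, and this quantity is at most $Kq/4<1$. Adding the interval $[\varepsilon B,B/12)$ gives

$$\int_0^{t-q^+}\Gamma\ge\Omega\!\left(\frac{q^2}{\varepsilon s}\right)+\Omega(s).$$

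By the AM–GM inequality, the first term and half of the second total $\Omega(q/\sqrt\varepsilon)\ge q$. This again proves (11).

Finally, $q'\ge q$ and (9) give $(1-O(\varepsilon))q'-q^+\ge-O(\varepsilon s)$. So the right side of (10) is at least $t+\Omega(s)-O(\varepsilon s)>t$. This contradicts the assumption on the gap. ∎

### A.5 Proof of Lemma 3

Order $T$ arbitrarily, and let $y_o\le G(o)$ be the marginal of $o$ over its predecessors. Adding $T$ to a set $S$ in this order gives the following inequality (compare [2, Lemma 5]):

$$1-G(S)\le\sum_{o\in T\setminus S}\min\{y_o,\,G(o\mid S)\}.\tag{12}$$

The function $\chi(x)=\ln(1+x)-x/(1+x)$ is positive and increasing for $x>0$. Set

$$\mu_0=\delta e^{-6}/2,\qquad2\gamma=\min\{\chi(\mu_0),\delta/2\},\qquad g=e^{1-t-\gamma}\in[e^{-6},1].$$

*Step 1 (choice of seed).* By the intermediate value theorem, some $\tau\in[g,g+1]$ satisfies

$$\tau=g+\mu,\qquad\text{where }\mu=\max_{o\in T}\min\{y_o,\tau\ell_o\}.$$

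If $\mu\ge\mu_0$, let $a$ attain this maximum and put $\nu=\mu$. Otherwise choose $a\in T$ with $G(a)>\delta$ and put $\nu=0$.

If $1-G(a)\le g$, the choice $b=0$ proves the lemma. So assume $1-G(a)>g$, and define

$$p=\frac\mu{g+\nu},\qquad u=\ln\frac{1-G(a)+\nu}{g+\nu}>0.$$

When $\mu\ge\mu_0$ we have $G(a)\ge\mu$, so $u+p\le\ln(1/g)-\chi(\mu/g)$. When $\mu<\mu_0$ we have $u+p\le\ln(1/g)-\delta+\delta/2$. In both cases,

$$u+p\le t-1-\gamma.\tag{13}$$

*Step 2 (a short dense skill exists).* Let $a\in S$ and $1-G(S)>g$. Let $\sigma$ be the maximum of $g+\nu$ and the densities over $S$ of the skills of $T$ of length at most $p$.

If $o\in T$ is longer than $p$, then $\tau\ell_o>\mu$, so $y_o\le\mu<(g+\nu)\ell_o$. Also $(g+\nu)\ell_a\ge\nu$. Hence (12) gives

$$1-G(S)\le\sigma(1-\ell_a)\le\sigma-\nu.$$

Thus $\sigma>g+\nu$, and some skill of length at most $p$ has density at least $1-G(S)+\nu$.

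*Step 3 (the sweep).* Let $b$ be the largest multiple of $\eta B$ not exceeding $t-1$. By (13), $b-p\ge u+\gamma-6\eta>0$.

Suppose the sweep for $(a,b)$ ends with gap above $g$. While the added length is at most $b-p$, the skill from Step 2 fits. Since $e^{-6}\le1-V+\nu\le2$, Lemma 1(iii) gives

$$V'\ge(1-O(\eta))(1-V+\nu)$$

on this range. Integrating yields $(1-O(\eta))(b-p)<u$. As $b\le6$, this implies $\gamma=O(\eta)$, which is false for small $\eta$. ∎

### A.6 The completion routine and proof of Lemma 4

Put $M=1/\eta$. For each integer $j\ge0$ with $j\eta^2A\le\bar V(B)$, let $u_j$ be the first length at which $\bar V$ reaches $j\eta^2A$. Let $Y_j$ be the shortest prefix of that chain with at least this benefit. There are $O(1)$ such indices, and they are shared by all calls to Complete within one call to Core.

**Candidate lists.** Let $f$ be an average of $O(1)$ functions of the form $G(\cdot\mid Z)$. Then $f$ is normalized, nondecreasing and submodular, and its marginals are at most those of $G$. The list $\mathcal L(f)$ contains:

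1. the empty set and all the sets $Y_j$;
2. for each multiple $v$ of $\eta^4A$ in $(0,A]$, a shortest singleton with $f(i)\ge v$, if one exists;
3. for each $\hat r=(M+k)u_j>0$ with $k\in\{0,\dots,M\}$, and each multiple $v$ of $\eta A$ in $[0,3A]$, the result of one pass from $X=\varnothing$ that adds $i$ whenever $f(i\mid X)\ge v\ell_i/\hat r$ and $\ell(X)+\ell_i\le\hat r/M$.

The list has $O(1)$ members and costs $O(L)$ queries. For every skill $o$, it contains a set $X$ with

$$\ell(X)\le\ell_o,\qquad f(X)\ge f(o)-\eta^4A.\tag{14}$$

**Lemma 6.** *Suppose $\ell(R)\le r\le B$ and every skill of $R$ has length at most $r/M^2$. Then some $X\in\mathcal L(f)$ has $\ell(X)\le r/M$ and $f(X)\ge(f(R)-13\eta A)/M$.*

*Proof.* We may assume $f(R)>13\eta A$. By (4), $f(R)\le3A$.

Suppose first that no $u_j$ lies in $(r/(2M),r/M]$. Then $\bar V$ rises by less than $\eta^2A$ on this interval. By concavity, its right derivative at $r/M$ is at most $2\eta A/r$. So the longest prefix $Y'$ of length at most $r/M$ has $G(R\mid Y')\le2\eta A$. For $j=\lfloor G(Y')/(\eta^2A)\rfloor$, we have $Y_j\subseteq Y'$ and $G(R\mid Y_j)\le3\eta A$. Hence $f(Y_j)\ge f(R)-3\eta A$, and $X=Y_j$ works.

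Otherwise some listed $\hat r$ satisfies $\hat r\le r\le(1+\eta)\hat r$. Let $v$ be the largest multiple of $\eta A$ not exceeding $f(R)-6\eta A$, and let $X$ be the result of the corresponding pass.

- If $\ell(X)>\hat r/M-r/M^2$, then $f(X)\ge(1-2\eta)v/M\ge(f(R)-13\eta A)/M$.
- If not, every skill of $R$ fitted when it was scanned, so $f(R)\le f(X)+(1+\eta)v$. This gives $f(X)\ge3\eta A\ge f(R)/M$. ∎

**The routine.** $\mathrm{Complete}(S_0)$ fills a table with $M$ rows and $M^3+M$ columns, row by row. Each cell holds a set and is initially empty.

Choose one cell uniformly and independently in each column, and let $Z$ be the union of the chosen sets. Let $Z^{-j}$ be the union with column $j$ omitted. To fill a cell in column $j$, put

$$f(X)=\mathbb E\,G(X\mid S_0\cup Z^{-j})$$

and branch over all members of $\mathcal L(f)$. For every resulting table, return all unions of at most one cell per column.

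The expectations have $O(1)$ terms and are computed exactly. The routine is therefore deterministic, makes $O(L)$ queries and returns $O(1)$ sets.

*Proof of Lemma 4.* Sort $P$ by decreasing length and cut it into consecutive blocks of $M^2$ skills, allowing a short last block and empty blocks after it. By (4), one of the first $M$ blocks has marginal at most $3\eta A$ over $S_0$ and the earlier blocks.

Let $J$ consist of the skills before this block and $R$ of those after it, and put $r=\ell(P\setminus J)$. Then $|J|\le M^3$, every skill of $R$ has length at most $r/M^2$, and

$$G(J\cup R\mid S_0)\ge G(P\mid S_0)-3\eta A.$$

Assign one column to each $o\in J$ and $M$ columns to $R$. Follow the branch that uses (14) in the former columns, Lemma 6 in the latter, and empty sets elsewhere.

Filling a cell with $X$ raises $\mathbb E\,G(Z\mid S_0)$ by exactly $f(X)/M$. Let $Z_k$ be the random union after row $k$ is filled, and put $\Phi_k=\mathbb E\,G(Z_k\mid S_0)$. With the same random choices, $Z^{-j}\subseteq Z_k$ throughout row $k$. Submodularity gives

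$$\begin{aligned}M(\Phi_k-\Phi_{k-1})&\ge\mathbb E\Bigl[\sum_{o\in J}G(o\mid S_0\cup Z_k)+G(R\mid S_0\cup Z_k)\Bigr]-14\eta A\\&\ge G(P\mid S_0)-17\eta A-\Phi_k.\end{aligned}$$

Hence $\Phi_k\ge(1-(1+\eta)^{-k})(G(P\mid S_0)-17\eta A)$.

Take $k=\lfloor\lambda M\rfloor$ and $X=Z_k$. Since $(1+\eta)^{-k}=e^{-\lambda}+O(\eta)$, the benefit bound follows. The length bounds of the columns sum to $\ell(J)+r=\ell(P)$. Each column contributes with probability at most $k/M\le\lambda$. This gives both length bounds. ∎

## Appendix B: Remaining Proofs

### B.1 Proof of Theorem 2

We hide an optimal set, in the manner of [14]. Let all lengths be $10$, let $B=29$, and let $\kappa=0$. For a pair $T$, give benefit $1/2$ to every singleton and $3/4$ to every pair other than $T$. Give benefit $1$ to $T$ and to every set of size at least three.

The marginals over sets of sizes $0$, $1$ and $2$ lie in $\{1/2\}$, $\{1/4,1/2\}$ and $\{0,1/4\}$ respectively, and all later marginals vanish. So $G$ is nondecreasing and submodular.

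At $t=29/20$, (2) demands benefit $1-e^{-1.45}>3/4$. The only feasible set that achieves this is $T$.

Now draw $T$ uniformly and fix the algorithm's random bits. Until it queries $T$, the answers do not depend on $T$. With $k$ queries it therefore outputs $T$ with probability at most $(k+1)/\binom L2$. Averaging over the random bits proves the claim. ∎

### B.2 Proof of Corollary 1

Put $z=t\ell(T)$. If $z=0$, the empty set suffices. Otherwise concavity gives a slope $\kappa\ge0$ with $\psi(u)\le\psi(z)+\kappa(u-z)$ for all $u\ge0$. By Theorem 1 for this $\kappa$, some $S\in\mathcal P$ has $G(S)-\kappa\ell(S)\ge(1-e^{-t})G(T)-\kappa z$. The two inequalities give (3). ∎

### B.3 Proof of Proposition 1

*The range $t\ge1$.* If $|T|\le2$, then $T$ is a seed and suffices. Otherwise let $J$ be the first two skills of $T$ in greedy order of marginal benefit. Let $v$ be a longest skill of $T\setminus J$, and put $R=T\setminus(J\cup v)$, $H=G(T)$ and $d=\ell(T)$. Then $x:=G(v\mid T\setminus v)\le G(J)/2$.

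For the chain from $J$, apply Lemma 1(ii) with $Q=R$ and $D=\ell(R)$. As in [8], this gives

$$H-V(d-\ell_v)\le x+(H-x-G(J))/e\le H/e.$$

The bound also holds when $R$ is empty. Applying the lemma again with $Q=T\setminus J$ and $D=d$ gives $V(td-\ell_v)\ge(1-e^{-t})H$. Lemma 1(i) now proves (2).

The same argument applies to the chain capped at $\ell_v$. Take its first prefix of length at least $td-\ell_v$, or its last prefix if there is none. This set has length at most $td$ and benefit at least $(1-e^{-t})H$, which proves (3).

*The range $0<t<1$.* Let $T$ maximize the submodular function $\Pi_t$ over feasible sets. Every set $S$ satisfies $F(S)\ge\Pi_t(S)/(1-e^{-t})$, which settles the case $|T|\le2$.

Otherwise define $J$, $v$ and $R$ as above, but order $T$ greedily by the marginals of $\Pi_t$. By submodularity and maximality, $\Pi_t(J)\ge2\Pi_t(v\mid T\setminus v)\ge0$. Lemma 1 at length $\ell(J)+t\ell(R)$ gives a prefix with

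$$F\ge F(J)+\Pi_t(R\mid J)\ge\Pi_t(T\setminus v)+\frac{\Pi_t(J)}{e^t-1}\ge\Pi_t(T),$$

because $e^t-1<2$. ∎

## Appendix C: Limitations and Future Directions

### C.1 Constants

The constant in the $O(L^2)$ bound is very large, mainly because Complete branches over tables. Theorem 1 settles the asymptotic query complexity, and we report no experiments. For short skill lists, Proposition 1 shows that BPS already delivers the stronger bound. A quadratic algorithm with small constants remains to be found.

### C.2 Single points and convex penalties

Theorem 2 uses a point of the frontier with $t>1$. It does not rule out a subquadratic algorithm for the point $t=1$ alone. We also do not know whether $O(L^2)$ queries suffice for convex penalties, for which Proposition 1 uses $O(L^5)$.
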